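# A Short Proof of Fast Policy Simulation in Supply Chain RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Picard iteration of Farias, Gijsbrechts, Khojandi, Peng and Zheng simulates one long trajectory of a policy in parallel by repeatedly correcting a cache of guessed actions. Their main theorem concerns order fulfillment: under three conditions on the policy, the cache is correct after $q+1$ iterations, where $q$ is the number of nodes that run out of capacity. We give a shorter proof, with the same hypotheses and the same bound. The idea is to number the units of stock and let the policy choose a unit rather than a node. The three conditions then yield the weak axiom of revealed preference. This axiom implies that the correct unit is always available to every process, so the first mistake of each iteration exposes a new depleted node. We also show that the bound is attained.

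## 1. Introduction

Reinforcement learning (RL) for a supply chain requires simulating a policy over millions of orders. Each decision changes the state in which the next one is made, so the costly policy evaluations appear to be serial. Farias et al. (2025) divide the orders among many processes. Each process decides its own orders and copies the other decisions from the previous round. Their main result, Theorem 3.2 of that paper, bounds the number of rounds for the *Fulfillment Optimization* (FO) problem independently of the horizon. Our aim is to explain this bound with as little machinery as possible.

### 1.1. Why the General Case Looks Harder

For a greedy policy with unlimited inventory, Farias et al. give a short argument: every wrong action points to a node that the true trajectory has depleted. This fails once inventory matters, because one mistake alters the stock on which later decisions depend.

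Their general proof (their Appendix A.2) therefore has three layers:

1. A nested induction over iterations and times compares the inventories and capacities of every process with the true ones.
2. The inductive step sorts actions into three classes, by exchanging state coordinates in stages and tracking a growing set of possible decisions.
3. A further induction runs over the sorted depletion times and reconstructs the trajectory of each product between consecutive ones.

### 1.2. This paper: Units Instead of Nodes

A node may be attractive in one simulation and unattractive in another, since its stock differs. The fifth unit of a product at that node causes no such trouble: every simulation that is about to ship it has the same stock there. Working with units reduces the proof to three short steps.

*Agreement:* If two simulations each have the other's chosen unit available, they choose the same unit. One auxiliary state proves this, and the conditions on the policy are used nowhere else.

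*Availability:* The correct unit is always available to every process. By agreement, any failure would require an earlier one.

*Counting:* The first mistake of an iteration must therefore ship from a depleted node, and each iteration needs a new such node.

We carry no system of inequalities between states and no set of possible decisions. We also avoid analyzing the intervals between depletion times, since the count examines just one order per iteration.

### 1.3. Related literature

*Picard iteration:* The algorithm, the assumptions and the theorem are due to Farias et al. (2025), and theirs is the only earlier proof we know. Two ideas we keep from it are that processes err by having too many resources, and that iterations should be charged to depleted nodes. Our Lemma 3.4 is weaker than their state comparison (their Lemma A.1). We prove it directly and show that it suffices. Following the first error of an iterate is a familiar device; see Grazzi and Zanella (2025) for Markov chains. Gonzalez et al. (2026) give a common framework for related fixed-point methods.

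*Choice and matching:* The property in Lemma 3.3 is the weak axiom of revealed preference (Samuelson, 1938; Arrow, 1959). Our derivation uses the standard social-choice device of isolating two alternatives. Mishra and Quadir (2014) obtain a related rationalizability result for non-bossy auctions. The proof of Lemma 3.4 is modeled on the first-rejection argument for the optimality of deferred acceptance (Gale and Shapley, 1962).

*Inventory theory:* Following individual units of stock is a classical technique (Axsäter, 1990; Muharremoglu and Tsitsiklis, 2008).

No result from any of these works is used in the proofs below.

## 2. Model and algorithm

There are $I$ products and $J$ nodes. A state $s=(x,c)$ records the stock $x_{i,j}$ of product $i$ at node $j$ and the remaining capacity $c_j$ of node $j$. A node is *open* if $c_j>0$ and *closed* otherwise.

Fix an initial state $s_1$ and orders $\omega_1,\dots,\omega_T$. Order $\omega_t$ requests one unit of product $i(\omega_t)$ and carries any other data or randomness used by the policy. An order for product $i$ may be shipped from any open node $j$ with $x_{i,j}>0$. This action, denoted $j$, lowers $x_{i,j}$ and $c_j$ by one. The action $0$ declines the order, changes nothing, and is always feasible. Closed nodes never reopen.

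A policy $\pi(s,\omega)$ returns a feasible action. Applying it to the orders in turn gives the *sequential* actions $a^{\rm seq}_1,\dots,a^{\rm seq}_T$. The state "at time $t$" always means the state just before order $t$.

The products are partitioned among $M$ processes. The process that is assigned a product *owns* that product and all of its orders.

> **Algorithm 1: The Picard iteration** (Farias et al., 2025)
>
> Start with the cache $\alpha^0_t=0$ for all $t$. In iteration $k=1,2,\dots$, each process starts from $s_1$ and goes through $t=1,\dots,T$, updating its own copy of the state.
>
> - If it owns order $t$, it evaluates $\pi$ at its current state, takes that action, and records it as $\alpha^k_t$.
> - Otherwise it takes $\alpha^{k-1}_t$ if this is feasible in its current state, and takes $0$ if not.

**Convergence:** The algorithm *converges in $K$ iterations* if $\alpha^k=a^{\rm seq}$ for all $k\ge K$. This is the count used in the proof of Farias et al. An implementation stops when $\alpha^k=\alpha^{k-1}$, which takes at most one further pass to confirm the answer.

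## 3. Picard Iteration for Fulfillment Optimization

Let $\mathcal Q_t$ be the set of nodes that are closed at time $t$ in the sequential simulation. These sets increase with $t$, and $|\mathcal Q_T|\le J$. In brief, the result of Farias et al. is as follows.

**Theorem 3.1 (Informal).** *For a regular policy, Algorithm 1 needs at most one iteration per depleted node, plus one. In particular, $J+1$ iterations suffice for any horizon.*

### 3.1. A special case

We begin with an instance that shows the mechanism and attains the bound. Give each node capacity one and a unit of every product. Take $T=J+1$ orders for distinct products, each owned by a different process. Let $\pi$ choose the lowest-numbered feasible node, declining only if there is none. This policy satisfies Assumptions 1–3 below.

Write $J+1$ for the action of declining, so that $a^{\rm seq}_t=t$. Then
$$
\alpha^k_t=\min(t,k)\qquad(1\le k\le J+1).
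$$
Indeed, by induction on $k$, the cached actions before order $t$ close exactly the nodes numbered below $\min(t,k)$.

For $k\le J$, the first mistake of iteration $k$ is thus a shipment from the depleted node $k$, a new node each time. The cache first becomes correct in iteration $J+1=|\mathcal Q_T|+1$.

### 3.2. The general setting

Here are the conditions of Farias et al. In each, $\omega$ is an order for product $i$, and $a=\pi(s,\omega)$ is the decision, possibly $0$. Appendix A comments on the conventions.

**Assumption 1 (Inventory Independence):** The decision does not depend on the stock of products other than $i$.

**Assumption 2 (Consistency):** If $x_{i,j}$ and $c_j$ are altered at a single node $j\ne a$, the new decision is $a$ or $j$.

**Assumption 3 (Monotonicity):** The decision remains $a$ when one unit of capacity is added to an open node. If $a$ is a node, it also remains $a$ when one unit of product $i$ is added there.

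**Theorem 3.2 (Farias et al., 2025).** *Under Assumptions 1–3, for every initial state, order sequence and partition of the products, Algorithm 1 converges in at most $|\mathcal Q_T|+1$ iterations.*

A *run* is either the sequential simulation or the simulation performed by one process in one iteration. Number the stock so that, in every run, the $n$th shipment of product $i$ from node $j$ is the *unit* $(i,j,n)$.

A unit is *available* to a run at time $t$ if the run has not yet shipped it and its node is open in that run. We treat the action $0$ as shipping a dummy unit that is always available. Let $u_t$ be the unit shipped by the sequential run at time $t$.

**Lemma 3.3 (Agreement).** *Suppose two runs both evaluate $\pi$ at time $t$, and the unit that each ships is available to the other. Then they ship the same unit.*

**Lemma 3.4 (Availability).** *At every time $t$, the unit $u_t$ is available to every run.*

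We first deduce the theorem and then prove the lemmas.

**Proof of Theorem 3.2:** For $k\ge0$, let $t_k$ be the first time at which $\alpha^k$ differs from $a^{\rm seq}$, with $t_k=\infty$ if there is none. We show that whenever $k\ge1$ and $t_k<\infty$,
$$
t_{k-1}<t_k\qquad\text{and}\qquad \mathcal Q_{t_{k-1}}\subsetneq\mathcal Q_{t_k}. \tag{1}
$$
A mistake in iteration $k$ then gives a chain $\mathcal Q_{t_0}\subsetneq\dots\subsetneq\mathcal Q_{t_k}\subseteq\mathcal Q_T$. Hence $k\le|\mathcal Q_T|$, as required.

Put $t=t_k$, and let $R$ be the run of the owner of order $t$ in iteration $k$. At time $t$ it ships a unit $v\ne u_t$. By the two lemmas, $v$ is not available to the sequential run. In particular $v$ is not the dummy; say $v=(i,j,n)$. The earlier actions of $R$ on product $i$ are entries of $\alpha^k$ before $t_k$, so they are correct. Thus the sequential run, like $R$, has not yet shipped $v$. It follows that $j\in\mathcal Q_t$.

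Now put $r=\min(t_{k-1},t)$. Before time $r$, every action that $R$ computes or reads from the cache is the sequential one, so $R$ coincides with the sequential run until it reaches time $r$. Node $j$ is open in $R$ at time $t$, and hence also at time $r$. Therefore $j\in\mathcal Q_t\setminus\mathcal Q_r$. This forces $r=t_{k-1}<t$ and proves (1). ∎

**Proof of Lemma 3.3:** Let the runs have states $s=(x,c)$ and $s'=(x',c')$, and actions $a$ and $a'$. By Assumption 1 we may ignore all products but the one ordered, and write $x_j$ for its stock at node $j$. Let $s^*$ be the coordinatewise maximum of $s$ and $s'$ at the nodes in $\{a,a'\}$, with zero stock and capacity elsewhere. We turn $s$ into $s^*$ without changing the decision.

First empty the nodes outside $\{a,a'\}$, one at a time. An empty node cannot be chosen, so by Assumption 2 the decision stays $a$.

Then raise the remaining coordinates to their values in $s^*$. The increments are integers, because both runs started from $s_1$. Capacity is added only to open nodes, since both units are available to the first run. No stock is added at $a'$: if $a'$ is a node, the first run has not shipped the unit that the second is about to ship, so
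$$
x_{a'}\ge x'_{a'}. \tag{2}
$$
By Assumption 3 the decision stays $a$.

Hence $\pi(s^*,\omega_t)=a$, and by symmetry $\pi(s^*,\omega_t)=a'$. If $a=a'=0$, both runs ship the dummy. Otherwise (2) and its symmetric counterpart give $x_a=x'_a$, so the two units have the same number. ∎

**Proof of Lemma 3.4:** Suppose not, and let $t$ be the earliest time at which $u_t$ is unavailable to some run $R$. Let $j$ be the node of $u_t$, which is open in the sequential run at time $t$. Before time $t$, the run $R$ has shipped from $j$ some unit $v=(i,j,n)$ that the sequential run has not. Indeed, either $R$ has shipped $u_t$ itself, or $R$ has closed $j$ and so has shipped more units from $j$ than the sequential run.

Some run $R'$ of the owner of product $i$ also ships $v$ at a time $r<t$. If $R$ belongs to that owner, take $R'=R$. Otherwise $R$ copied at least $n$ shipments of product $i$ from node $j$ out of the cache before time $t$. The initial cache has no shipments, so the owner made them in the previous iteration, and we take that run as $R'$.

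Both $R'$ and the sequential run evaluate $\pi$ at time $r$. At that time $u_r$ is available to $R'$, by the choice of $t$. Also $v$ is available to the sequential run, since it is still available at the later time $t$. Lemma 3.3 gives $v=u_r$, so the sequential run shipped $v$ before time $t$, a contradiction. ∎

**Stopping:** By (1), an incorrect cache always differs from its predecessor. The test $\alpha^k=\alpha^{k-1}$ therefore never accepts a wrong answer.

## 4. Future Work

The proof shows where two natural extensions would need new ideas.

**Other partitions:** Farias et al. also report large speedups when orders are assigned to processes at random. We use the partition by products twice: to trace a copied unit back to its owner, and to see that the ordered product has the correct stock at a first mistake. A bound for random partitions would have to replace these two steps.

**Other policies:** The theorem holds for any policy that satisfies the conclusion of Lemma 3.3. Policies that put a price on remaining capacity can violate it. It would be useful to bound the number of iterations in terms of how often such violations occur.

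## A. Appendix: Conventions in the Statement

**Depletion:** Farias et al. call a node depleted when its capacity equals zero. For nonnegative integer capacities this is our definition. The proof also covers real stocks and capacities, with a node counted as depleted once its capacity is no longer positive.

**Consistency:** The original wording of Assumption 2 does not exclude $j=a$. Excluding it only weakens the hypothesis.

**Declining an order:** The assumptions apply to the decision $0$ as well. The original proof uses the same convention when it writes the policy as depending on capacities only through the set of open nodes.

The theorem needs this convention. Take one well-stocked node of capacity two, and a policy that ships exactly when there is stock and the capacity is at least two. With two orders owned by different processes, $\mathcal Q_T$ is empty. Yet the first iteration ships both orders, while the sequential run declines the second.
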